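# Lower bounds for drift estimation from the Rosenblatt component for SDEs driven by Hermite processes of odd order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The renormalized 2-variation of the solution to an SDE with additive Hermite noise of order $q\ge2$ and Hurst index $H$ converges to a Rosenblatt process $R$. For $q=2$, Čoupek, Kříž and Maslowski used this limit to estimate the drift on a bounded time interval. We determine how far their idea reaches by giving the statistician the whole of $R$. The drift is $\lambda f$, where $f\in C^2$ has bounded first and second derivatives. If $q$ is even and $f>0$, then $R$ and a single value of the solution determine $\lambda$. If $q$ is odd, the joint laws of $R$ and finitely many values of the solution are equivalent for all $\lambda$, and the solution has full support conditionally on $R$. For odd $q$, with $R$ and $N$ equidistant values observed, we prove the local minimax lower bound $N^{1/2-H}$ and show that this rate is attained when $f>0$.

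## 1. Introduction

Hermite processes are the standard self-similar models with stationary increments and long memory; see [17]. The process of order one is the fractional Brownian motion and the process of order two is the Rosenblatt process. All orders share one covariance function, but they behave differently when a drift is to be estimated on a bounded time interval.

For the fractional Brownian motion, consistent estimation is ruled out by the Girsanov theorem [8]. Čoupek, Kříž and Maslowski [7] discovered that it is possible for the Rosenblatt process. The renormalized 2-variation of this process converges to the process itself [18], and a drift does not affect the limit. The noise can therefore be reconstructed and subtracted from two increments of the solution.

For a Hermite process of higher order, the 2-variation still converges to a Rosenblatt process [5], which we call the *Rosenblatt component* $R$ of the noise. Variations have been used to estimate the parameters of such a noise in [2, 5, 6]. Remarks 4.5 and 4.11 of [7] observe that the drift estimator no longer applies, because $R$ differs from the noise. This leaves open whether a better estimator could use $R$, or whether the information is missing.

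To decide this, we consider the equation
$$X(t)=x_0+\lambda\int_0^t f(X(s))\,ds+\sigma Z(t),\qquad t\in[0,1],\tag{1}$$
where

- $Z$ is a Hermite process of known order $q\ge2$ and known index $H\in(1/2,1)$,
- $f\in C^2(\mathbb R)$ is known, and $f'$ and $f''$ are bounded,
- $x_0\in\mathbb R$ and $\sigma>0$ are known, and $\lambda\in\mathbb R$ is unknown.

We assume that $R$ is observed without error, together with some values of $X$. The answer depends on the parity of $q$. For even $q$ the noise is a functional of $R$, so one value of $X$ determines $\lambda$ when $f>0$. Our main results concern odd $q$.

1. For any finite set of times, the laws of $(R,X(t_1),\dots,X(t_n))$ are equivalent for all $\lambda$ (Theorem 4.2(i)).
2. Given $R$, the solution has full support in the space of continuous paths starting at $x_0$ (Theorem 4.2(ii)). Hence the estimator of [7] cannot be repaired by subtracting any other functional of $R$.
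3. From $R$ and $N$ equidistant values, $\lambda$ cannot be estimated at a better rate than $N^{1/2-H}$ in the local minimax sense. This rate is attained if $\int_0^1f(X(s))\,ds\neq0$ almost surely (Theorems 4.4 and 4.5).

It would not be enough to show that $R$ fails to determine $Z$. A conditional law that is singular to Lebesgue measure is singular to almost all of its translates, and would still separate drifts. We need conditional densities that are positive almost everywhere and have finite mean Fisher information.

The closest results we know are unconditional: the finite-dimensional laws of Hermite processes have densities [14], and these are smooth [16]. Their proofs differentiate along Cameron–Martin shifts, which do not keep $R$ fixed. We use instead that the signs of a Gaussian free field, given its modulus, form an Ising model. This fact is classical; see [15], and see [1] for a decomposition of the planar continuum field by signs.

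Section 2 collects preliminaries. Section 3 studies the law of an odd Hermite process given $R$. Section 4 treats equation (1), with identification in subsection 4.1 and the optimal rate in subsection 4.2.

## 2. Preliminaries

Put
$$D=2(1-H)/q\in(0,\tfrac12),\qquad \alpha=1-D.$$
Let $K_x(u)=c_D(x-u)_+^{-(1+D)/2}$, normalized so that $\int K_xK_y=|x-y|^{-D}$. A *test function* is a bounded measurable function with compact support. For $k\ge1$ with $kD<1$, set
$$Z_k(\phi)=\mathbb I_k\Big(\int\phi(x)K_x^{\otimes k}dx\Big),\qquad \mathbb EZ_k(\phi)^2=k!\iint\frac{\phi(x)\phi(y)}{|x-y|^{kD}}\,dx\,dy,$$
where $\mathbb I_k$ is the multiple integral with respect to a two-sided Wiener process. We write $Z_k(A)=Z_k(\mathbf 1_A)$, $Z_k(t)=Z_k([0,t])$ and $Z_0(A)=|A|$. Our three basic objects are
$$\xi=Z_1,\qquad R=Z_2,\qquad Z=Z_q.$$
The normalization of $Z$ is absorbed in $\sigma$. The other usual representations give the same joint law [3, Appendix A].

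The family $(Z_k)$ is jointly stationary, and dilating time by $\varepsilon$ multiplies $Z_k$ by $\varepsilon^{1-kD/2}$, jointly in law. The paths of $Z$ are continuous and $\|Z\|_\infty=\sup_{[0,1]}|Z|$ has all moments. By $Z_k|_A$ we mean the variables $Z_k(\phi)$ with $\phi=0$ off $A$. All $\sigma$-algebras are completed, and the constants $c,C$ may change from line to line.

The following lemma is a two-process version of the reproduction property of [5].

**Lemma 2.1.** *Let $k,l\geq1$ with $kD,lD<1$, and let $\phi,\psi$ be test functions supported in $[0,1]$. Divide an interval $A$ into $n\ge2$ cells of length $\varepsilon$, and let $\phi_i,\psi_i$ be the affine transplants of $\phi,\psi$ to the $i$-th cell. For $0\le r\le k\wedge l$ put $k_r=k+l-2r$ and*
$$c_r=r!\binom kr\binom lr\iint\phi(x)\psi(y)|x-y|^{-rD}dx\,dy .$$
*Then*
$$\varepsilon^{(k+l)D/2-1}\sum_{i=1}^nZ_k(\phi_i)Z_l(\psi_i)=\sum_{r:\,k_rD<1}c_r\,\varepsilon^{k_rD/2}Z_{k_r}(A)+O_{L^2}\big(\varepsilon\sqrt{n\log n}\big).\tag{2}$$
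*The logarithm can be omitted if $c_r=0$ whenever $k_rD\ge1$.*

*Proof.* By scaling, take $\varepsilon=1$. The $r$-th term in the product formula for $Z_k(\phi)Z_l(\psi)$ has the form
$$\mathbb I_p\Big(\int K_{x_1}\otimes\dots\otimes K_{x_p}\,\mu(dx)\Big),\qquad p=k_r,$$
where $\mu$ is a finite symmetric signed measure on $[0,1]^p$ of total mass $c_r$. For $p=0$ it is the constant $c_r$. For $p\ge1$, the covariance of such a variable with its translate by $d\ge2$ is
$$p!\iint\prod_{j}|x_j-y_j-d|^{-D}\mu(dx)\mu(dy)=p!\,\mu([0,1]^p)^2d^{-pD}+O(d^{-pD-1}).$$
So the sum of $n$ consecutive translates has variance $O(n)$ if the mass is zero, and $O(n\log n)$ if $pD\ge1$. If $pD<1$, then $Z_p([0,1])$ has the same form with mass one, and subtracting $c_rZ_p([0,1])$ leaves mass zero. ∎

With $k=l=q$ and $\phi=\psi=\mathbf 1_{[0,1]}$, the lemma gives the convergence in probability
$$N^{D}\Big(\sigma^{-2}N^{2H-1}\sum_{i\le Nt}\big|X(\tfrac iN)-X(\tfrac{i-1}N)\big|^2-c_qt\Big)\longrightarrow c_{q-1}R(t).\tag{3}$$
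Indeed, the drift contributes $O_{L^1}(N^{-qD/2})$ inside the bracket, which is negligible for $q\ge3$. For $q=2$ see [7, Section 4]. Thus $R$ is the Rosenblatt component described in the introduction.

**Proposition 2.2.** *Let $I$ be an interval and $kD<1$.*

1. *$Z_k|_I$ is measurable with respect to $\xi|_I$.*
2. *If $k$ is even, $Z_k|_I$ is measurable with respect to $R|_I$.*
3. *If $k$ is odd, $\xi|_I$ is measurable with respect to $(Z_k|_I,R|_I)$.*

*Proof.* Take $\phi=\psi=\mathbf 1_{[0,1]}$, fix $A\subset I$, and let $n\to\infty$ in (2). All $c_r$ are positive, and the remainder is $o(\varepsilon^{pD/2})$ whenever $pD<1$. Hence the variables $Z_{k_r}(A)$ on the right can be recovered from the left-hand sides one at a time, in increasing order of $k_r$. The three claims follow by induction, using the pairs of orders $(k-1,1)$, $(k-2,2)$ and $(k,2)$ respectively. ∎

## 3. Hermite process given its Rosenblatt component

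In this section $q$ is odd. For a compact interval $I$ we put
$$\mathcal G_I=\sigma(R,\xi|_{I^c})=\sigma(R|_I,\xi|_{I^c}).$$

### 3.1. Randomness inside one interval

Absolute values of vectors are taken coordinatewise.

**Lemma 3.1.** *Let $Q$ be a positive definite matrix with non-positive off-diagonal entries, and let $Y\sim N(Q^{-1}v,Q^{-1})$. Then*
$$\mathbb E\,\big|\mathbb E[\,Y_x\mid |Y|\,]\big|\le(Q^{-1}|v|)_x\qquad\text{for every index }x.$$

*Proof.* Put $J_{xz}=-Q_{xz}\ge0$ for $x\ne z$. Given $|Y|=y$, the signs $s$ of $Y$ have the Ising weights
$$\exp\Big(\sum_{x<z}J_{xz}y_xy_zs_xs_z+\sum_xv_xy_xs_x\Big).$$
Denote the total weight by $\Xi_v(y)$ and the expectation by $\langle\cdot\rangle_{v,y}$. The inequalities of Griffiths and Ginibre [10] state that $|\langle s_A\rangle_{v,y}|\le\langle s_A\rangle_{|v|,y}$ for every product $s_A$ of spins. They also state that the right-hand side is non-decreasing in the couplings and fields, hence in $y$. Since
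$$\partial_{y_x}\log\Xi_v(y)=\sum_{z\ne x}J_{xz}y_z\langle s_xs_z\rangle_{v,y}+v_x\langle s_x\rangle_{v,y},$$
the ratio $\Xi_v/\Xi_{|v|}$ is non-increasing, and $\log\Xi_{|v|}$ has non-negative mixed second derivatives.

The density of $|Y|$ is proportional to $\Xi_v(y)\prod_xe^{-Q_{xx}y_x^2/2}$. For the field $|v|$ it is therefore log-supermodular, so non-decreasing functions are non-negatively correlated by the FKG inequality [12]. Consequently $\mathbb E_vF(|Y|)\le\mathbb E_{|v|}F(|Y|)$ for non-decreasing $F\geq0$. Take $F(y)=y_x\langle s_x\rangle_{|v|,y}$. It dominates $|\mathbb E_v[Y_x\mid |Y|=y]|$, and $\mathbb E_{|v|}F(|Y|)=\mathbb E_{|v|}Y_x=(Q^{-1}|v|)_x$. ∎

**Proposition 3.2.** *For $I=[0,1]$, the variable $Z(I)$ is not $\mathcal G_I$-measurable.*

*Proof. Step 1: $\xi|_I$ is not $\mathcal G_I$-measurable.* Let $(Y_x)_{x\in\mathbb Z}$ be a centered stationary Gaussian sequence with spectral density proportional to $|1-e^{i\omega}|^{-\alpha}$. We use the explicit formulas for fractional differencing [11]. The covariance $\gamma$ is positive and can be normalized so that $\gamma(x)\sim|x|^{-D}$. Its convolution inverse $Q$ satisfies $0\le-Q(x)\le C|x|^{-1-\alpha}$ for $x\neq0$.

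Let $\Lambda=\{1,\dots,n\}$, and let $Q_\Lambda,\gamma_\Lambda$ be the corresponding Toeplitz matrices. The vector $(Q*Y)|_\Lambda$ has covariance $Q_\Lambda$ and is independent of $Y|_{\Lambda^c}$. So given $Y|_{\Lambda^c}$, the law of $Y|_\Lambda$ is $N(Q_\Lambda^{-1}v,Q_\Lambda^{-1})$, where
$$v_x=-\sum_{z\notin\Lambda}Q(x-z)Y_z .$$
The terms with $2^j\le|x-z|<2^{j+1}$ contribute at most $C2^{-j(1+\alpha)}2^{j(1-D/2)}$ to $\|v_x\|_{L^2}$. Hence $\|v_x\|_{L^2}\le C\operatorname{dist}(x,\Lambda^c)^{D/2-1}$.

Entrywise we have $Q_\Lambda^{-1}\ge0$ and $Q_\Lambda\gamma_\Lambda\ge\mathrm{Id}$, so $Q_\Lambda^{-1}\le\gamma_\Lambda$ entrywise. Let $m_x$ be the conditional mean of $Y_x$ given $|Y|$ and $Y|_{\Lambda^c}$. Lemma 3.1 yields
$$\sum_{x\in\Lambda}\mathbb E|m_x|\le\sum_{x,z\in\Lambda}\gamma(x-z)\,\mathbb E|v_z|\le Cn^{1-D}n^{D/2}=Cn^{1-D/2}.\tag{4}$$

By the joint non-central limit theorem [3, Theorem 3.3] and stationarity,
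$$\Big(n^{D/2-1}\sum_{x/n\in A}Y_x,\;\;n^{D-1}\sum_{x/n\in A}(Y_x^2-\gamma(0))\Big)\longrightarrow(\xi(A),R(A))$$
in law, jointly for finitely many bounded intervals $A$. Divide $(0,1]$ into equal intervals $A_1,\dots,A_k$. Let $u_1,\dots,u_k$ be continuous functions, bounded by one, of finitely many increments of $R$ in $I$ and of $\xi$ off $I$. Their discrete analogues are functions of $|Y|$ and $Y|_{\Lambda^c}$. Thus (4) and uniform integrability give $\sum_j\mathbb E[\xi(A_j)u_j]\le C$. Taking the supremum over the $u_j$, we get
$$\sum_{j=1}^k\mathbb E\big|\mathbb E[\xi(A_j)\mid\mathcal G_I]\big|\le C$$
with $C$ independent of $k$. On the other hand, $\sum_j\mathbb E|\xi(A_j)|=ck^{D/2}\to\infty$. This proves Step 1.

*Step 2.* Suppose that $Z(I)$ is $\mathcal G_I$-measurable. By scaling and stationarity, the same then holds for every compact interval. We use the Möbius covariance of $\xi$. Fix $a>1$ and let $g(x)=1/(a-x)$. Since $|g(x)-g(y)|^2=g'(x)g'(y)|x-y|^2$, the field
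$$\tilde\xi(\psi)=\xi\big((g')^{1-D/2}\,\psi\circ g\big)$$
has the law of $\xi$. It is defined first for $\psi$ vanishing near $0$, and then by $L^2$-continuity. The Hermite processes built from it are
$$\tilde Z_k(\phi)=Z_k\big((g')^{1-kD/2}\,\phi\circ g\big).$$
Indeed, both sides lie in the $k$-th chaos of $\tilde\xi$. By a change of variables, both have covariance $k!\int\phi\,(|\cdot|^{-D}*\psi)^k$ with the $k$-th Wick power of $\tilde\xi(\psi)$.

Apply the supposition to $\tilde\xi$ and the interval $g(I)$, whose associated $\sigma$-algebra is $\mathcal G_I$. It follows that $Z(\mathbf 1_I(a-\cdot)^{-2H})$ is $\mathcal G_I$-measurable for every $a>1$. Expansion in powers of $1/a$ shows that a function orthogonal to all these weights is orthogonal to all polynomials. So the weights span a dense subspace of $L^2(I)$, and $Z|_I$ is $\mathcal G_I$-measurable. By Proposition 2.2(3), so is $\xi|_I$. This contradicts Step 1. ∎

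### 3.2. Conditionally independent blocks

We now make distinct intervals conditionally independent without losing the randomness found above. The construction is a form of the Hubbard–Stratonovich transformation.

Let $G(\psi)=\mathbb E\xi(\psi)^2$. The Cameron–Martin space of $\xi$ is $\mathbb H=\dot H^{\alpha/2}(\mathbb R)\subset L^{2/D}(\mathbb R)$; see [13]. Its squared norm is
$$\mathcal E(h)=c_*\int|\omega|^\alpha|\hat h(\omega)|^2d\omega=c\iint\frac{(h(x)-h(y))^2}{|x-y|^{1+\alpha}}dx\,dy,$$
and $G(\psi)=\sup_{h\in\mathbb H}\{2\int\psi h-\mathcal E(h)\}$. For an interval $I$ of length $\varepsilon$, let $\mathbb H_I$ consist of those $h\in\mathbb H$ that vanish off $I$. Define
$$\|\phi\|_I^2=\int_I(\phi^2+\varepsilon^2\phi'^2),\qquad |h|_I=\sup_{\|\phi\|_I\le1}\int_Ih\phi,\qquad T_I(h)=M\varepsilon^{-\alpha}|h|_I^2,$$
$$\Gamma_I(\psi)=\sup_{h\in\mathbb H_I}\Big\{2\int\psi h-\mathcal E(h)-T_I(h)\Big\}.$$
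The quadratic form $\Gamma_I$ depends only on $\psi\mathbf 1_I$, and it scales like $G$ when $I$ is dilated. We call intervals $I_1,\dots,I_m$, listed from left to right, *blocks* if they have a common length $\varepsilon$ and mutual distances at least $\varepsilon$.

**Lemma 3.3.** *The constant $M=M(D)$ can be chosen so that all blocks satisfy $\sum_j\Gamma_{I_j}\le G$, and blocks in $[0,1]$ with $\varepsilon\le1/4$ satisfy $\sum_j\Gamma_{I_j}\le\Gamma_{[0,1]}$.*

*Proof.* Let $h_j\in\mathbb H_{I_j}$ and $h=\sum h_j$. For $j\ne l$, the bilinear form $\mathcal E(h_j,h_l)$ is a constant multiple of $\iint h_j(x)h_l(y)|x-y|^{-1-\alpha}$. The kernel is smooth on $I_j\times I_l$, where $|x-y|\ge|j-l|\varepsilon$. Using the definition of $|\cdot|_I$ in each variable, we get
$$|\mathcal E(h_j,h_l)|\le C|j-l|^{-1-\alpha}\varepsilon^{-\alpha}|h_j|_{I_j}|h_l|_{I_l}.$$
Hence $\mathcal E(h)\le\sum_j(\mathcal E+\frac12T_{I_j})(h_j)$ if $M$ is large. The variational formulas give the first claim.

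For the second, $\sum_j\|\phi\|_{I_j}^2\le\|\phi\|_{[0,1]}^2$ implies $T_{[0,1]}(h)\le\varepsilon^\alpha\sum_jT_{I_j}(h_j)$. As $\varepsilon^\alpha\le1/2$, we obtain $(\mathcal E+T_{[0,1]})(h)\le\sum_j(\mathcal E+T_{I_j})(h_j)$. ∎

On an enlarged probability space we may therefore write
$$\xi=\zeta+\chi_1+\dots+\chi_m,$$
where the summands are independent centered Gaussian fields and $\chi_j$ has covariance $\Gamma_{I_j}$. We call this the *splitting* along the blocks, and put
$$\mathcal F=\sigma(\zeta,R),\qquad\mathcal F_{I_j}=\sigma(\zeta|_{I_j},R|_{I_j}).$$
Off the blocks, $\xi=\zeta$. Given $\zeta$, the fields $\xi|_{I_j}$ are independent, and by Proposition 2.2(1) each $R|_{I_j}$ is a function of $\xi|_{I_j}$. This gives the following property.

> **(B)** Off the blocks, $\xi$ and the increments of $Z$ are $\mathcal F$-measurable. Given $\mathcal F$, the fields $\xi|_{I_j}$ are independent, and $\xi|_{I_j}$ has its conditional law given $\mathcal F_{I_j}$.

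Property (B) persists if we add to $\mathcal F$ variables that, jointly with $\zeta$, are independent of $(\chi_j)$. After rescaling, each pair $(\zeta|_{I_j},\chi_j)$ has the same law as in the splitting along the single block $[0,1]$. In the rest of this section, $I=[0,1]$ and $\xi=\zeta^I+\chi^I$ is that splitting.

**Lemma 3.4.** *There are $\theta_0>0$ and $\kappa,\rho\in(0,1)$ such that*
$$\mathbb E\big|\mathbb E[e^{i\theta_0Z(\phi)}\mid\mathcal F_I]\big|^2\le\rho$$
*whenever $\phi=0$ off $I$ and $|\phi-1|\le2\kappa$ on $I$.*

*Proof.* The form $T_I$ has finite trace on $\mathbb H_I$. Indeed, if $(\phi_k)$ is the cosine basis normalized in $\|\cdot\|_I$, the trace is at most $M\sum G(\phi_k\mathbf 1_I)\le C\sum\|\phi_k\|_{L^2(I)}^2<\infty$. Choose an orthonormal basis $(e_n)$ of $\mathbb H_I$ that diagonalizes $T_I$, with eigenvalues $\tau_n$. Let $U_n$ be the corresponding standard Gaussian coordinates of $\xi$. They span the orthogonal complement of $\xi|_{I^c}$ in the Gaussian space of $\xi$.

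With new independent standard Gaussian variables $U_n'$, set
$$V_n=\frac{U_n-\sqrt{\tau_n}\,U_n'}{\sqrt{1+\tau_n}},\qquad V_n'=\frac{\sqrt{\tau_n}\,U_n+U_n'}{\sqrt{1+\tau_n}}.$$
Then $\chi^I=\sum_n(1+\tau_n)^{-1/2}V_ne_n$ realizes the splitting, and $\zeta^I=\xi-\chi^I$ is a function of $\xi|_{I^c}$ and $V'=(V'_n)$. The squared correlations of $U_n$ and $V_n'$ are summable. By Kakutani's theorem, the law of $(\xi,V')$ is equivalent to the product of its marginals.

Suppose that $Z(I)$ were almost surely a function of $(R,\xi|_{I^c},V')$. The same identity would hold under the product law, and fixing a typical value of $V'$ would contradict Proposition 3.2. So two conditionally independent copies of $Z(I)$ given $\mathcal F_I$ differ with positive probability. The characteristic function of their difference is $\mathbb E|\mathbb E[e^{i\theta Z(I)}\mid\mathcal F_I]|^2$, which is therefore less than one at some $\theta_0>0$. Finally, $\|Z(\phi)-Z(I)\|_{L^2}\le C\kappa$, so a small $\kappa$ will do. ∎

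**Theorem 3.5.** *Let $A\subset I$ be an interval and $\mathcal F^A=\sigma(\zeta^I,R,\xi|_{A^c})$. If $\phi=0$ off $A$ and $|\phi-1|\le2\kappa$ on $A$, then*
$$\big\|\mathbb E[e^{i\theta Z(\phi)}\mid\mathcal F^A]\big\|_{L^2}\le C\exp\big(-c(|\theta||A|^H)^{D/H}\big),\qquad\theta\in\mathbb R,$$
*where $c,C>0$ depend only on $q$ and $H$.*

*Proof.* We first bound the correlations between blocks in an arbitrary splitting. Let $\varepsilon=1$ and let $\psi$ be supported in $I_j$. For $h\in\mathbb H_{I_j}$ we have $|h|_{I_j}\ge\|h\|_{H^{-1}(\mathbb R)}$. Therefore
$$\operatorname{Var}\zeta(\psi)=G(\psi)-\Gamma_{I_j}(\psi)\ge\int|\hat\psi|^2\Big(\frac1{c_*|\omega|^\alpha}-\frac1{c_*|\omega|^\alpha+M(1+\omega^2)^{-1}}\Big)d\omega\ge c\|\psi\|_{H^{-2}}^2 .$$
Let $\psi'$ be supported in another block at distance $d$. Then $\operatorname{Cov}(\zeta(\psi),\zeta(\psi'))=\iint\psi(x)\psi'(y)|x-y|^{-D}$. After a smooth cutoff around the two blocks, the kernel has norm $O(d^{-D})$ in $H^2\otimes H^2$. So the correlation is $O(d^{-D})$.

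For general $\varepsilon$, let $\mathcal K_j$ be the Gaussian space spanned by $\zeta|_{I_j}$ and $\chi_j$. Scaling and the independence of the $\chi_j$ give
$$|\operatorname{Corr}(u_j,u_l)|\le C\big(\varepsilon/\operatorname{dist}(I_j,I_l)\big)^D,\qquad u_j\in\mathcal K_j,\ u_l\in\mathcal K_l,\ j\neq l.\tag{5}$$

Now let $\theta\neq0$, $\varepsilon=(\theta_0/|\theta|)^{1/H}$ and $m=\lfloor c'(|A|/\varepsilon)^D\rfloor$, where $c'\le1/4$ is small. We may assume $m\ge1$, and then $\varepsilon\le|A|/(4m)$. Place $m$ blocks of length $\varepsilon$ in $A$, with left endpoints $|A|/m$ apart. The sum of the bounds (5) over $l\ne j$ is at most $Cm(\varepsilon/|A|)^D\le1$. Hence
$$\operatorname{Var}\sum_j u_j\le2\sum_j\operatorname{Var}u_j\qquad\text{for all }u_j\in\mathcal K_j.$$
Under this condition, the Gaussian Hölder inequality [4, Theorem 1(i)] states that $\mathbb E\prod F_j\le\prod\|F_j\|_{L^2}$ for non-negative functions $F_j$ of finitely many variables from $\mathcal K_j$. It extends to bounded $\sigma(\mathcal K_j)$-measurable $F_j\ge0$ by martingale convergence.

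By Lemma 3.3 we can realize the splitting along these blocks as $\chi^I=\chi'+\sum\chi_j$ and $\zeta=\zeta^I+\chi'$, with independent summands. The $\sigma$-algebra $\sigma(\zeta^I,\chi',R)$ contains $\mathcal F^A$. Put
$$F_j=\big|\mathbb E[e^{i\theta Z(\phi\mathbf 1_{I_j})}\mid\mathcal F_{I_j}]\big|^2\in[0,1].$$
Lemma 3.4 and scaling give $\mathbb EF_j\le\rho$. By Jensen's inequality and (B),
$$\mathbb E\big|\mathbb E[e^{i\theta Z(\phi)}\mid\mathcal F^A]\big|^2\le\mathbb E\prod_jF_j\le\rho^{m/2}.\qquad∎$$

We shall use the weights $\phi_u(x)=e^{u(1-x)}\mathbf 1_A(x)$ with $|u|\le\kappa$. For $|\theta|\ge1$, $A=[1-|\theta|^{-1},1]$ and every $k$, we have
$$\Big\|\sup_{|u|\le\kappa}\big|\mathbb E[e^{i\theta Z(\phi_u)}\mid\mathcal F^A]\big|\Big\|_{L^2}\le C_k|\theta|^{-k}.\tag{6}$$
Indeed, integration by parts shows that $u\mapsto Z(\phi_u)$ is Lipschitz with constant $C\|Z\|_\infty$. It then suffices to sum the bound of Theorem 3.5 over a grid of mesh $|\theta|^{-k-1}$, noting that $|\theta||A|^H=|\theta|^{1-H}$.

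## 4. SDEs driven by additive Hermite process

Let $X^\lambda$ solve (1). Dividing the equation by $\sigma$, we may assume $\sigma=1$.

If $q$ is even, then $Z$ is a functional of $R$ by Proposition 2.2(2). If moreover $f>0$, then $\lambda\mapsto X^\lambda(t)$ is strictly increasing for each $t>0$, by comparison of ordinary differential equations. So $\lambda$ is a function of $(R,X(t))$. **From now on, $q$ is odd.**

We begin with the passage of the solution through one block. Let $\nu$ be the regular conditional law of the path $(Z(t))_{t\in I}$ given $\mathcal F_I$, where $I=[0,1]$. For a Lipschitz function $b$ and a continuous path $z$, let $\Phi_b(z)=y(1)$, where $y(t)=\int_0^tb(y(s))ds+z(t)$. For $0\le\beta\le1$ put
$$\mathcal B_\beta=\{b\in C^2:\ |b(0)|\le1,\ \|b'\|_\infty\le\kappa,\ \|b''\|_\infty\le\beta\}.$$
Call $b,\tilde b\in\mathcal B_\beta$ *$\beta$-close* if $|b(0)-\tilde b(0)|+|b'(0)-\tilde b'(0)|\le\beta$. By continuity, all suprema below can be taken over countable sets.

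**Lemma 4.1.**

1. *Almost surely, for every $b\in\mathcal B_1$, the law of $\Phi_b$ under $\nu$ has a continuous density $p_b$.*
2. *For every $\gamma\in(0,1)$, with the supremum over $\beta$-close pairs,*
$$\mathbb E\sup\big(\|p_b-p_{\tilde b}\|_\infty+\|p_b-p_{\tilde b}\|_{L^1}\big)\le C_\gamma\beta^\gamma.$$
3. *There is an integrable $\mathcal F_I$-measurable variable $J$ such that, for all $b\in\mathcal B_0$ and $v\in\mathbb R$,*
$$\int\big(\sqrt{p_b(y+v)}-\sqrt{p_b(y)}\big)^2dy\le Jv^2.$$

*Proof.* (1) We approximate the equation on a short final interval, an idea of Fournier and Printems [9]. Write $\hat p_b(\theta)=\int e^{i\theta\Phi_b}d\nu$. Let $b\in\mathcal B_\beta$, $|\theta|\ge1$, $\delta=1/|\theta|$ and $A=[1-\delta,1]$. For the solution $y$ driven by $Z$, the variables $y_*=y(1-\delta)$ and $u=b'(y_*)$ are $\mathcal F^A$-measurable. Gronwall's lemma gives $\|y\|_\infty\le C(1+\|Z\|_\infty)$ and
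$$\sup_A|y-y_*|\le V:=C\delta(1+\|Z\|_\infty)+\operatorname{osc}_AZ,\qquad\mathbb EV^2\le C\delta^{2H}.$$
Taylor's formula for $b$ at $y_*$ and variation of constants yield
$$\Big|y(1)-y_*-b(y_*)\int\phi_u-Z(\phi_u)\Big|\le C\beta\delta V^2 .$$
Conditioning first on $\mathcal F^A\supset\mathcal F_I$ and using (6), we obtain
$$\mathbb E\sup_{b\in\mathcal B_\beta}|\hat p_b(\theta)|\le C_k|\theta|^{-k}+C\beta|\theta|^{-2H},\qquad\Big\|\sup_{b\in\mathcal B_0}|\hat p_b(\theta)|\Big\|_{L^2}\le C_k|\theta|^{-k}.\tag{7}$$
Since $2H>1$, Fourier inversion proves the claim.

(2) A $\beta$-close pair satisfies $|b(y)-\tilde b(y)|\le C\beta(1+y^2)$. Hence $|\Phi_b(z)-\Phi_{\tilde b}(z)|\le C\beta(1+\|z\|_\infty^2)$, and
$$\mathbb E\sup|\hat p_b(\theta)-\hat p_{\tilde b}(\theta)|\le C\beta|\theta|.$$
Let $a=(1-\gamma)/3$. Integrate this bound over $|\theta|\le\beta^{-a}$, and integrate (7) with large $k$ over the remaining $\theta$. This gives $\mathbb E\sup\|p_b-p_{\tilde b}\|_\infty\le C\beta^{1-2a}$. Finally,
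$$\|p_b-p_{\tilde b}\|_{L^1}\le2\beta^{-a}\|p_b-p_{\tilde b}\|_\infty+2\nu\big(C(1+\|z\|_\infty)>\beta^{-a}\big).$$
The last term has mean $O(\beta)$, because $\|Z\|_\infty$ has all moments.

(3) Let $p=p_b$ with $b\in\mathcal B_0$. This density is smooth by (7). Put $S(y)=\sup_{|x-y|\le1}(p(x)+|p''(x)|)$. As $p\ge0$, Taylor's formula gives
$$h|p'(y)|\le p(y)+h^2S(y)/2,\qquad 0<h\le1.$$
The choice $h^2=p(y)/S(y)$ yields Glaeser's inequality $p'^2\le\frac94pS$, which is trivial at the zeros of $p$. So $\sqrt p$ is locally Lipschitz with $((\sqrt p)')^2\le S$. The integral in the claim is then at most
$$v^2\int S\le Cv^2\sum_{k=0}^3\|p^{(k)}\|_{L^1}.$$

The function $\hat p$ and its first two derivatives are bounded by $Y=C\int(1+\|z\|_\infty^2)\,d\nu$, which is square integrable. Let $w(\theta)=\theta^k\hat p(\theta)$ with $k\le3$. The Cauchy–Schwarz inequality, Plancherel's theorem and integration by parts give
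$$\|p^{(k)}\|_{L^1}^2\le C\int(|w|^2+|w'|^2)\le C\int|w|(|w|+|w''|)\le CY\int(1+|\theta|)^6\sup_{b\in\mathcal B_0}|\hat p_b(\theta)|\,d\theta .$$
The right-hand side has finite mean by (7). ∎

To apply the lemma on $[s,t]\subset[0,1]$, divide this interval into $2m$ cells of length $\varepsilon$. Let the block $I_j$ be the $2j$-th cell, and split $\xi$ along these blocks. By (B), the values of $X$ at the ends of the cells form a Markov chain given $\mathcal F$. The starting value $X(s)$ and the steps across odd cells are $\mathcal F$-measurable. The step across $I_j$ is
$$x\longmapsto x+\varepsilon^H\Phi_b(Z^j),\qquad b(y)=\varepsilon^{1-H}\lambda f(x+\varepsilon^Hy),\tag{8}$$
where $Z^j$ is the rescaled path of increments of $Z$ on $I_j$. The pair formed by $Z^j$ and its conditional law is distributed as $(Z,\nu)$.

### 4.1. Identifying drift

**Theorem 4.2.** *Let $q\geq3$ be odd, and let $f\in C^2$ have bounded first and second derivatives.*

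*(i) For $0<t_1<\dots<t_n\le1$, the law of $(R,X^\lambda(t_1),\dots,X^\lambda(t_n))$ is equivalent to the product of the law of $R$ and Lebesgue measure on $\mathbb R^n$. In particular, these laws are equivalent for all $\lambda\in\mathbb R$.*

*(ii) Almost surely, the conditional law of $X^\lambda$ given $R$ has support $\{x\in C[0,1]:x(0)=x_0\}$.*

*Proof.* Put $\|b\|=|b(0)|+\|b'\|_\infty+\|b''\|_\infty$. Almost surely, $p_0$ is continuous and $p_0(Z(1))>0$. The supremum in Lemma 4.1(2) is monotone in $\beta$, so it tends to zero almost surely as $\beta\to0$. Hence there is a random variable $r\in(0,\kappa]$ with the following properties.

- (a) If $\|b\|\le r$, then $p_b>0$ on $[\Phi_b(Z)-r,\Phi_b(Z)+r]$.
- (b) The support of $\nu$ contains paths $z^\pm$ with $\pm(z^\pm(1)-Z(1))\ge r$ and $\|z^\pm-Z\|_\infty\le1/r$.

Each block $I_j$ carries a copy $r_j$ of $r$. Given $\eta>0$, call the block *good* if $r_j\ge\eta$.

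*Proof of (i).* We show that for $0\le s<t\le1$, the conditional law of $X(t)$ given $\mathcal G_{[s,t]}$ is almost surely equivalent to Lebesgue measure. This suffices. By averaging, the same then holds for the law of $X(t_i)$ given $(R,X(t_1),\dots,X(t_{i-1}))$, and (i) follows by induction. Note that $\mathcal G_{[s,t]}\subset\mathcal F$ for every $m$.

If $f$ is bounded and $m$ is large, all functions $b$ in (8) lie in $\mathcal B_1$. The last step of the chain then has a density, which proves absolute continuity. The general case follows, because changing $f$ outside $[-K,K]$ does not change $X$ on $\{\|X\|_\infty<K\}$.

For positivity, fix $K,\eta>0$ and let $L=|\lambda|\|f'\|_\infty$. Let $E_m$ be the event that the last block is good, at least half of the blocks are good, and $\|b\|\le\eta$ in (8) whenever $|x|\le\|X\|_\infty+K$. By Markov's inequality,
$$\liminf_{m\to\infty}\mathbb P(E_m)\ge1-3\,\mathbb P(r<\eta).$$
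Let $S_i$ be the support of the conditional law of $X(s+i\varepsilon)$ given $\mathcal F$. Let $\ell_i$ be the largest radius, not exceeding $K$, of a closed interval in $S_i$ centered at the actual value $X(s+i\varepsilon)$.

Let $\varphi_i$ be the flow across the $i$-th cell driven by the actual noise. It is continuous and increasing, and $|\varphi_i(x)-\varphi_i(y)|\ge e^{-L\varepsilon}|x-y|$. The actual noise almost surely lies in the support of its conditional law. Hence $S_i\supset\varphi_i(S_{i-1})$ and $\ell_i\ge e^{-L\varepsilon}\ell_{i-1}$. If the $i$-th cell is a good block, then on $E_m$ property (a) improves this to
$$\ell_i\ge\min\{K,\;e^{-L\varepsilon}\ell_{i-1}+\eta\varepsilon^H\}.$$
Since $m\varepsilon^H\to\infty$, for large $m$ we get $\ell_{2m-1}\ge e^{-(2m-1)L\varepsilon}K$ on $E_m$.

On this event, every $y$ with $|y-X(t)|<e^{-L}K$ equals $\varphi_{2m}(x)$ for some $x$ with $|x-X(t-\varepsilon)|<\ell_{2m-1}$. By (a), the last transition density is positive at $y$ for all starting points near $x$. These starting points have positive conditional probability, because $x\in S_{2m-1}$. So the law of $X(t)$ given $\mathcal F$ dominates Lebesgue measure on $\{y:|y-X(t)|<e^{-L}K\}$.

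Let $B$ be the random zero set of the density of $X(t)$ given $\mathcal G_{[s,t]}$. Almost surely, $B$ is also null for the law given $\mathcal F$. Hence, with probability at least $1-3\mathbb P(r<\eta)$, the set $B$ has zero Lebesgue measure within distance $e^{-L}K$ of $X(t)$. Let $\eta\to0$ and then $K\to\infty$.

*Proof of (ii).* The solution map is a homeomorphism between the paths starting at $0$ and those starting at $x_0$. It is therefore enough to treat $Z$. Let $S$ be the support of its conditional law given $R$. Fix a continuous $w$ with $w(0)=0$ and an integer $k$. Take $[s,t]=[0,1]$ and let $m$ be a multiple of $k$. With probability at least $1-2k\,\mathbb P(r<\eta)$, each interval $[(i-1)/k,i/k]$ contains at least $m/(2k)$ good blocks.

Replacing $Z^j$ on a good block by $z^+$ or $z^-$ moves the later part of the path up or down by an amount between $\eta\varepsilon^H$ and $\varepsilon^H/\eta$. In the $i$-th interval, make replacements of one sign until the accumulated displacement reaches or passes $w(i/k)$. This is possible for large $m$, because $m\varepsilon^H\to\infty$.

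By (B), the resulting path lies in the support of the law given $\mathcal F$, which is almost surely contained in $S$. Its distance from $Z+w$ is at most
$$\sup_{|x-y|\le1/k}|w(x)-w(y)|+2\varepsilon^H/\eta.$$
Letting $m\to\infty$, $\eta\to0$ and $k\to\infty$, in this order, gives $Z+w\in S$ almost surely. Apply this to a countable dense set of $w$. ∎

**Remark 4.3.** Let $\Lambda(R,x)$ be measurable, and suppose that for almost every $R$ it is continuous in $x$ on some non-empty open set of paths starting at $x_0$. By (ii), the identity $\Lambda(R,X^\lambda)=\lambda$ cannot hold almost surely for two values of $\lambda$, since both level sets would be dense.

The limit of the least-squares estimator of [7] has this form. It depends on the path only through $X(1/2)$, $X(1)$ and two integrals of $f(X)$. For odd $q$, it therefore remains inconsistent whatever functionals of $R$ are used in place of the noise.

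### 4.2. Estimating drift at the optimal rate

Let $P^N_\lambda$ be the law of $(R,X^\lambda(1/N),X^\lambda(2/N),\dots,X^\lambda(1))$.

**Theorem 4.4.** *Let $q\geq3$ be odd, and let $f\in C^2$ have bounded first and second derivatives. For every $\lambda\in\mathbb R$,*
$$\lim_{c\downarrow0}\ \limsup_{N\to\infty}\ \sup_{|\mu-\lambda|\le cN^{1/2-H}}d_{TV}(P_\lambda^N,P_\mu^N)=0.$$
*Consequently there is $c>0$ such that, for all large $N$ and every estimator $\hat\lambda$ based on these data,*
$$\max_{\mu\in\{\lambda,\ \lambda+2cN^{1/2-H}\}}P_\mu^N\big(|\hat\lambda-\mu|\ge cN^{1/2-H}\big)\ge\tfrac13 .$$

*Proof.* We have $\|X^\mu\|_\infty\le C(1+\|Z\|_\infty)$ for $|\mu-\lambda|\le1$. Cutting $f$ off smoothly outside a large interval thus changes all the laws by an arbitrarily small amount in total variation, uniformly in $N$. So we may assume that $f$ is bounded.

Take $[s,t]=[0,1]$, $m=N$ and $\varepsilon=1/(2N)$. Let $|\mu-\lambda|\le\Delta:=cN^{1/2-H}$ with $c\le1$. Given $\mathcal F$, we compare the $j$-th steps of the two observed chains from a common point $x$. The odd cell takes $x$ to points $x_\lambda$ and $x_\mu$ with $|x_\mu-x_\lambda|\le C\Delta\varepsilon$. Step (8) follows, with functions $b_\lambda$ and $b_\mu$. Uniformly in $x$, both have the bounds $|b(0)|\le C\varepsilon^{1-H}$, $\|b'\|_\infty\le C\varepsilon$ and $\|b''\|_\infty\le C\varepsilon^{1+H}$. Moreover,
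$$|b_\mu(0)-b_\lambda(0)|\le C\Delta\varepsilon^{1-H},\qquad|b_\mu'(0)-b_\lambda'(0)|\le C\Delta\varepsilon .$$
Introduce two affine functions with the same slope,
$$a_\lambda(y)=b_\lambda(0)+b_\lambda'(0)y,\qquad a_\mu(y)=b_\mu(0)+b_\lambda'(0)y .$$
For large $N$, the pairs $(b_\lambda,a_\lambda)$ and $(b_\mu,a_\mu)$ are $\beta$-close with $\beta=C\varepsilon^{H+1/2}$. The functionals $\varepsilon^{-H}x_\mu+\Phi_{a_\mu}$ and $\varepsilon^{-H}x_\lambda+\Phi_{a_\lambda}$ differ by a constant of size at most $C\Delta\varepsilon^{1-H}$.

The squared Hellinger distance $\int(\sqrt p-\sqrt{\tilde p})^2$ is at most $\|p-\tilde p\|_{L^1}$. We apply the triangle inequality and parts (2) and (3) of Lemma 4.1. The squared Hellinger distance between the two transitions is then bounded, for all $x$, by an $\mathcal F$-measurable variable $\delta_j\le2$ with
$$\mathbb E\delta_j\le C\beta^\gamma+C\Delta^2\varepsilon^{2-2H}.$$
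Integrating out the steps from last to first shows that the Hellinger affinity of the two chains is at least $\prod_j(1-\delta_j/2)$. Their squared Hellinger distance is therefore at most $\sum_j\delta_j$. Since $R$ is $\mathcal F$-measurable,
$$d_{TV}(P_\lambda^N,P_\mu^N)^2\le\sum_{j=1}^N\mathbb E\delta_j\le CN^{1-\gamma(H+1/2)}+Cc^2 .$$
Choosing $\gamma<1$ with $\gamma(H+1/2)>1$ proves the first claim. The second is Le Cam's two-point bound: the two error probabilities sum to at least $1-d_{TV}$. ∎

We next construct an estimator with this rate, using the covariation of $X$ and $R$ at two scales. Let $t_N=4\lfloor N/4\rfloor/N$ and $\psi=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$. For $\varepsilon\in\{2/N,4/N\}$, divide $[0,t_N]$ into cells of length $\varepsilon$ and transplant $\psi$ to each cell. Set
$$S_\varepsilon=\varepsilon^{D-1}\sum_i\Big(\int\psi_i\,dX\Big)R(\psi_i),\qquad \hat Z_N=\frac{2^DS_{4/N}-S_{2/N}}{2q(2^D-1)G(\psi)},$$
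$$\hat\lambda_N=\frac{X(t_N)-x_0-\hat Z_N}{N^{-1}\sum_{i=1}^{Nt_N}f(X(i/N))},$$
with $\hat\lambda_N=0$ if the denominator vanishes. Each integral $\int\psi_i\,dX$ is a second difference of observed values.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, suppose that $\int_0^1f(X^\lambda(s))\,ds\ne0$ almost surely, as is the case when $f>0$. Then $N^{H-1/2}(\hat\lambda_N-\lambda)$ is bounded in probability.*

*Proof.* Since $\int\psi=0$ and $\|X(t)-X(s)\|_{L^2}\le C|t-s|^H$, we have $\|\int\psi_if(X)\,ds\|_{L^2}\le C\varepsilon^{1+H}$. Also $\|R(\psi_i)\|_{L^2}=C\varepsilon^{1-D}$. The drift therefore contributes $O_{L^1}(\varepsilon^H)$ to $S_\varepsilon$.

Apply Lemma 2.1 with $k=q$, $l=2$ and $\phi=\psi$. Here $c_0=0$ and $c_1=2qG(\psi)>0$, so
$$S_\varepsilon=c_1Z(t_N)+c_2\varepsilon^{-D}Z_{q-2}(t_N)+O_{L^1}(N^{1/2-H}).$$
The middle term cancels in $2^DS_{4/N}-S_{2/N}$. Hence $\hat Z_N=Z(t_N)+O_{L^1}(N^{1/2-H})$. The denominator of $\hat\lambda_N$ equals $\int_0^{t_N}f(X)\,ds+O_{L^1}(N^{-H})$, and its limit is almost surely non-zero. The claim follows from (1). ∎

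**Remark 4.6.** The finite sample in Theorem 4.2(i) cannot be replaced by the whole path. The path determines $R$ by (3), and for $f>0$ it then determines $\lambda$ by Theorem 4.5. So for $f>0$ the laws on the path space are mutually singular, although $R$ and finitely many values never separate them.

Theorem 4.2 concerns the limit of the 2-variation. Its fluctuations at a finite mesh are covered by Theorem 4.4, which allows any function of the $N$ observations. Our smoothness assumption on $f$ is stronger than the local Lipschitz and Lyapunov conditions of [7], and we have not determined optimal constants.

**Remark 4.7.** The proof of Theorem 4.2 uses only that $q$ is odd, $qD<1$ and $D<1/2$. It therefore applies to $q=1$ as well. Given a Rosenblatt process, the fractional Brownian motion $Z_1$ from which it is built has full support, and its finite-dimensional conditional laws are equivalent to Lebesgue measure. Thus the reconstruction of the noise in [7] cannot be continued to the underlying Gaussian process, even up to sign.

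## References

1. J. Aru, T. Lupu, A. Sepúlveda, *Excursion decomposition of the 2D continuum Gaussian free field*, arXiv:2304.03150.
2. O. Assaad, C. A. Tudor, *Parameter identification for the Hermite Ornstein–Uhlenbeck process*, Stat. Inference Stoch. Process. 23 (2020).
3. S. Bai, M. S. Taqqu, *Multivariate limit theorems in the context of long-range dependence*, J. Time Series Anal. 34 (2013); numbering as in arXiv:1211.0576.
4. W.-K. Chen, N. Dafnis, G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math. 280 (2015).
5. A. Chronopoulou, C. A. Tudor, F. G. Viens, *Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes*, Commun. Stoch. Anal. 5 (2011).
6. P. Čoupek, P. Kříž, *Inference for SDEs driven by Hermite processes*, arXiv:2506.16916.
7. P. Čoupek, P. Kříž, B. Maslowski, *Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes*, arXiv:2403.12610.
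8. L. Decreusefond, A. S. Üstünel, *Stochastic analysis of the fractional Brownian motion*, Potential Anal. 10 (1999).
9. N. Fournier, J. Printems, *Absolute continuity for some one-dimensional processes*, Bernoulli 16 (2010).
10. J. Ginibre, *General formulation of Griffiths' inequalities*, Comm. Math. Phys. 16 (1970).
11. J. R. M. Hosking, *Fractional differencing*, Biometrika 68 (1981).
12. S. Karlin, Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal. 10 (1980).
13. A. Lodhia, S. Sheffield, X. Sun, S. S. Watson, *Fractional Gaussian fields: a survey*, Probab. Surv. 13 (2016).
14. L. Loosveldt, Y. Nachit, I. Nourdin, C. Tudor, *Absolute continuity of finite-dimensional distributions of Hermite processes via Malliavin calculus*, arXiv:2509.21169.
15. T. Lupu, W. Werner, *A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field*, Electron. Commun. Probab. 21 (2016).
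16. E. Moldavskaya, *Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals*, arXiv:2609.13320.
17. C. A. Tudor, *Analysis of Variations for Self-similar Processes*, Springer, 2013.
18. C. A. Tudor, F. G. Viens, *Variations and estimators for self-similarity parameters via Malliavin calculus*, Ann. Probab. 37 (2009).
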